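\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\td}{\mathbb{T}^d}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\zd}{\mathbb{Z}^d}
\newcommand{\HN}{\overline{\mathcal H}_N}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\title{Flat pieces of effective Hamiltonians under\\ the continuous time Markov chain approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which flat pieces of the effective Hamiltonian of a Tonelli Lagrangian survive when the weak KAM equation on the torus is replaced by Averboukh's Markov chain scheme with mesh $1/N$. In dimension two, a non-minimal level curve of the effective Hamiltonian typically has an edge for every rational normal. We prove that the number of edges of the lattice level curve stays bounded as $N\to\infty$. Lattice edges that are not parallel to an axis accumulate only at interior points of true edges. For all but finitely many true edges, the oscillation of the lattice effective Hamiltonian on any fixed interior segment lies between $e^{-CN}$ and $e^{-cN}$. The underlying estimates extend to higher dimensions under assumptions on the Aubry set. For an explicit family of planar Lagrangians, we find the sharp threshold for exact survival.

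\smallskip\noindent
\textbf{MSC:} 49L25, 37J51, 60J28, 65N06.
\end{abstract}

\section{Introduction}
\paragraph{Overview of the main results.}
Let $L$ be a Tonelli Lagrangian on the torus $\td$, with Hamiltonian $H$. For $P\in\rd$, the effective Hamiltonian $\bar H(P)$ is the unique constant for which
\begin{equation}\label{eq:cell}
H(x,P-\nabla u)=\bar H(P)
\end{equation}
has a viscosity solution on $\td$. Averboukh~\cite{Av} approximates this equation by a Markov decision problem on the lattice $\Lambda_N\triangleq (h\zd)/\zd$, where $h=1/N$. Under a control $v\in\rd$, the chain jumps by $h\operatorname{sgn}(v_i)e_i$ at the rate $N|v_i|$. If $Q_v$ denotes its generator, the lattice equation for the Lagrangian $L-P\cdot v$ is
\begin{equation}\label{eq:lattice}
\max_{v\in\rd}\big[P\cdot v-L(x,v)-Q_v\varphi(x)\big]=\HN(P),\qquad x\in\Lambda_N.
\end{equation}
It is proved in~\cite{Av} that $\HN(P)-\bar H(P)=O(N^{-1/2})$.

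We study the shape of the convex function $\HN$. Flat pieces of $\bar H$ express mode locking: the rotation vector of a Mather measure stays fixed while $P$ moves. A uniformly elliptic noise destroys all of them. The noise of this chain is degenerate, since the chain never jumps against the sign of a component of its velocity. So the question is: \emph{which flat pieces of $\bar H$ survive on the lattice, and what remains of the others?}

Our answer is most complete for $d=2$ and a level $E>\min\bar H$ (Theorem~\ref{th:plane}). The curve $\{\bar H=E\}$ typically has infinitely many edges. For large $N$ we prove the following.
\begin{itemize}
\item Every edge of $\{\HN=E\}$ has an integer normal of length at most $K$, where $K$ does not depend on $N$. Refining the lattice never recovers the other edges.
\item Edges of $\{\HN=E\}$ that are not parallel to an axis accumulate only at interior points of parallel edges of $\{\bar H=E\}$. So even a surviving edge of this kind loses a definite part at each end.
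\item On a fixed closed segment interior to a true edge, the oscillation of $\HN$ is at most $e^{-cN}$. Except for finitely many edges, it is at least $e^{-CN}$.
\end{itemize}

These statements come from two local estimates at non-minimal levels of $\bar H$. Theorem~\ref{th:convex} bounds second differences of $\HN$ from below. Theorem~\ref{th:lock} bounds lattice rotation vectors along the flat pieces from above. In any dimension, both apply in full if the Mather measure is unique and no orbit of the Aubry set has a constant coordinate.

Exact survival does occur. For $L=\frac12|v|^2+\frac12\sin^2\pi(x_1+x_2)$, put $a=(P_1-P_2)/\sqrt2$ and $p=(P_1+P_2)/\sqrt2$. Then $\bar H$ is independent of $p$ in the half-strip $a>0$, $|p|<2/\pi$. For large $N$, the function $\HN$ keeps this property near points inside the ellipse $a^2+\pi^2p^2/4=1$, and loses it near points of the half-strip outside the ellipse. Theorem~\ref{th:example} gives the threshold for a family of such Lagrangians. For a general $L$ we do not decide which of the finitely many candidate edges survive, and our constants are obtained by compactness.

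\paragraph{Literature overview.}
Flat pieces in the plane were described by Mather~\cite{Mather} and Bangert~\cite{Bangert}; see also~\cite{MS}. A non-minimal level curve has no edge with an irrational normal. It has an edge with a given rational normal unless the corresponding minimizing closed orbits foliate the torus. Yu~\cite{Yu} showed that, for generic planar potentials, $\bar H$ is locally a function of one variable on a dense open set. Massart~\cite{Massart} related flat pieces to closed forms vanishing near the Aubry set, and we use his theorem.

The viscous effective Hamiltonian is smooth and strictly convex~\cite{IS,TZ}. Soga developed a weak KAM theory for Lax--Friedrichs type schemes~\cite{Soga1,Soga3}. In one space dimension he proved that their effective Hamiltonian is convex and of class $C^1$. The deterministic schemes of~\cite{BFZ,CM} reduce to minimum mean cycle problems, so their critical values are piecewise affine in $P$. The error estimates in these papers and in~\cite{Av} are algebraic in the small parameter, and cannot detect the effects described above. We know of no earlier study of the flat pieces of $\HN$.

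Several of our tools have precedents. Convergence of difference quotients through a stochastic representation is due to Soga~\cite{Soga2}, for a different scheme; see also~\cite{Inoue} for an upwind scheme. The relation $\prec$ in Section~\ref{sec:convex} imitates the chronological relation of Lorentzian geometry. Section~\ref{sec:lock} combines an exponential test function, as in small noise theory~\cite{FW}, with a Sard type argument on the Aubry set, as in~\cite{FFR}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prel} collects the known facts that we need. Section~\ref{sec:feedback} describes the limits of optimal lattice velocities. The lower and upper estimates are proved in Sections~\ref{sec:convex} and~\ref{sec:lock}, and are applied to planar level curves in Section~\ref{sec:plane}. Section~\ref{sec:example} treats the explicit family.

\section{Preliminaries}\label{sec:prel}
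\subsection{General notation and assumptions}
Throughout, $L$ is a Tonelli Lagrangian:
\begin{enumerate}[label=(L\arabic*)]
\item $L\in C^2(\td\times\rd)$ and $L_{vv}$ is positive definite;
\item $L(x,v)/|v|\to\infty$ as $|v|\to\infty$, uniformly in $x$.
\end{enumerate}
We put $H(x,q)\triangleq\max_v[q\cdot v-L(x,v)]$ and $L^P\triangleq L-P\cdot v$. Sets and functions on $\td$ are identified with their periodic lifts to $\rd$. A loop in $\td$ has \emph{winding vector} $k\in\zd$ if its lift joins a point $x$ to $x+k$. The open ball is denoted by $\mathbb B_r(x)$. The letters $c,C$ stand for positive constants that may change from line to line.

\subsection{The Aubry set}
Fix $P$, and let $\A=\A(P)\subset\td$ be the projected Aubry set of $L^P$. It is compact and carries a continuous vector field $b$ whose graph is invariant under the Euler--Lagrange flow. Let $\Phi_t$ be the induced flow on $\A$, and put $q_z\triangleq P-L_v(z,b(z))$ for $z\in\A$. We use the following results.
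\begin{enumerate}[label=(A\arabic*)]
\item\label{A:mather} A compactly supported probability $\mu$ is a Mather measure if $\int\nabla\phi\cdot v\,d\mu=0$ for all $\phi\in C^1(\td)$ and $\int L^Pd\mu=-\bar H(P)$. The Mather measures are exactly the invariant probabilities on the graph of $b$~\cite{Mane,Fathi,FS}.
\item\label{A:u} Every solution $u$ of~\eqref{eq:cell} is semiconcave and is determined by its values on $\A$. For every Lipschitz curve $y$,
\[
J_T(y)\triangleq\int_0^TL^P(y,\dot y)\,dt+u(y(T))-u(y(0))+\bar H(P)T\ge0 .
\]
If $J_T(y)=0$, then $y$ solves the Euler--Lagrange equation and $-L^P_v(y(0),\dot y(0))$ belongs to the superdifferential $D^+u(y(0))$. Orbits in $\A$ satisfy $J_T=0$. Moreover, $|u(y)-u(z)-q_z\cdot(y-z)|\le C|y-z|^2$ for $z\in\A$ and $y\in\rd$~\cite{Fathi}.
\item\label{A:w} There is $w\in C^1(\td)$ with $H(x,P-\nabla w)\le\bar H(P)$, where the inequality is strict exactly outside $\A$. It satisfies $\nabla w(z)=q_z$ on $\A$. No $C^1$ subsolution is strict at a point of $\A$~\cite{FS}.
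\item\label{A:chain} The flow on $\A$ is chain recurrent~\cite{CDI}. That is, for $z\in\A$ and $\delta,T>0$ there are $n\ge1$, points $z=z_0,\dots,z_n=z$ of $\A$ and times $t_l\ge T$ such that $\Phi_{t_l}(z_l)$ is within $\delta$ of $z_{l+1}$ in $\td$.
\end{enumerate}

Let $\E(P)$ be the space of $\xi\in\rd$ for which there is a smooth $\Psi:\rd\to\mathbb R$ with
\begin{equation}\label{eq:Psi}
\Psi(x+k)=\Psi(x)+\xi\cdot k\quad(k\in\zd),\qquad \nabla\Psi=0\ \text{near }\A(P).
\end{equation}
Equivalently, $\xi$ is orthogonal to the winding vectors of all loops in some neighborhood of $\A(P)$. Hence $\E(P)$ is spanned by integer vectors. Massart's theorem~\cite[Theorem~1]{Massart} gives:
\begin{enumerate}[label=(A\arabic*),start=5]
\item\label{A:massart} If $\xi\in\E(P)$, then $\bar H(P+t\xi)=\bar H(P)$ for small $|t|$. For $d=2$ the converse holds.
\end{enumerate}

\subsection{The lattice problem}
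The letter $\omega$ always denotes one of the vectors $\pm e_1,\dots,\pm e_d$. For $\phi:h\zd\to\mathbb R$, put
\[
\Delta_\omega\phi(x)\triangleq N\big(\phi(x+h\omega)-\phi(x)\big),\qquad
Q_v\phi(x)\triangleq\sum_\omega(\omega\cdot v)^+\Delta_\omega\phi(x).
\]
The following facts are proved in~\cite{Av}. Equation~\eqref{eq:lattice} is solvable for a unique constant $\HN(P)$, and $\HN(P)\to\bar H(P)$. The differences $\Delta_\omega\varphi$ of its solutions and its maximizers $v$ are bounded independently of $N$. The bounds given there are uniform for $P$ in bounded sets.

To a solution $\varphi$ we attach the function
\[
G(x,v)\triangleq L^P(x,v)+Q_v\varphi(x)+\HN(P)\ge0 .
\]
A pair $(x,v)$ is \emph{optimal} if $G(x,v)=0$. A probability $\mu$ on $\Lambda_N\times\rd$ is \emph{holonomic} if $\int Q_v\phi(x)\,d\mu=0$ for all periodic $\phi$. A \emph{lattice Mather measure} minimizes $\int L^Pd\mu$ among holonomic probabilities. A stationary distribution of an optimal feedback gives a holonomic measure with $\int G\,d\mu=0$. Therefore the lattice Mather measures are exactly the holonomic probabilities concentrated on optimal pairs.

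Let $\rho(\mu)\triangleq\int v\,d\mu$. Since $Q_v(\xi\cdot x)=\xi\cdot v$, a holonomic $\mu$ satisfies
\begin{equation}\label{eq:flux}
\int Q_v\phi(x)\,d\mu=\xi\cdot\rho(\mu)\quad\text{if }\phi(x+k)=\phi(x)+\xi\cdot k\text{ for all }k\in\zd.
\end{equation}
If $\mu$ is a lattice Mather measure for $P$, and $G'$ is attached to a solution for $P+\eta$, then
\begin{equation}\label{eq:subgrad}
\HN(P+\eta)-\HN(P)-\eta\cdot\rho(\mu)=\int G'\,d\mu\ge0 .
\end{equation}
Thus $\HN$ is convex, and it converges to $\bar H$ locally uniformly.

\section{Limits of optimal velocities}\label{sec:feedback}
\begin{definition}
An \emph{approximating sequence at $P_0$} consists of $N_j\to\infty$ and $P_j\to P_0$, together with solutions $\varphi_j$ and lattice Mather measures $\mu_j$ for $(N_j,P_j)$. We require that $\max_{\Lambda_{N_j}}|\varphi_j-u|\to0$ for a Lipschitz function $u$, and that $\mu_j$ converges narrowly to a measure $\mu$.
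\end{definition}
The scheme is monotone and consistent, so $u$ solves~\eqref{eq:cell} for $P_0$ by the usual argument~\cite{BS}. Passing to the limit in the holonomy constraint and in the action shows that $\mu$ is a Mather measure for $P_0$.

\begin{remark}\label{rem:reduce}
Theorems~\ref{th:convex}, \ref{th:lock} and~\ref{th:example}(a),(b) assert estimates for all $P$ near $P_0$ and all large $N$. It suffices to prove them for large $j$ along every approximating sequence, with constants depending on the sequence. Indeed, if the uniform assertion fails, choose counterexamples with $|P_j-P_0|<1/j$, $N_j\ge j$, $C=j$ and $c=1/j$. After adding constants to the solutions, these contain an approximating subsequence.
\end{remark}

Fix an approximating sequence. From now on $\A$, $b$ and $J_T$ refer to $P_0$ and $u$, and we often write $N,h$ for $N_j,1/N_j$.

\begin{lemma}\label{lm:gradient}
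If $x_j\in\Lambda_{N_j}$ and $x_j\to x$, then every accumulation point of $\Delta_\omega\varphi_j(x_j)$ lies in the interval $\omega\cdot D^+u(x)$.
\end{lemma}
\begin{proof}
Put $g\triangleq\Delta_\omega\varphi_j$ and $M\triangleq\max\{\omega\cdot q:q\in D^+u(x)\}$. Since $g(x_j)=-\Delta_{-\omega}\varphi_j(x_j+h\omega)$ and $\omega$ is arbitrary, it is enough to prove that $\limsup g(x_j)\le M$.

We first derive a linear inequality for $g$. For each site $y$ choose an optimal pair $(y,v)$, and set
\[
s\triangleq\omega\cdot v,\qquad\lambda\triangleq N\big(s^+-(s-h)^+\big)\in[0,1],\qquad\pi(y)\triangleq v-\lambda h\omega .
\]
Replacing $v$ by $v-h\omega$ lowers the coefficient of $\Delta_\omega$ in $Q_v$ by $\lambda h$ and raises that of $\Delta_{-\omega}$ by $(1-\lambda)h$. Replacing $v$ by $\pi(y)$ makes only the first change. Hence
\begin{align*}
Q_{v-h\omega}\varphi_j(y+h\omega)-Q_v\varphi_j(y)
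&=hQ_{v-h\omega}g(y)-\lambda hg(y)-(1-\lambda)hg(y-h\omega)\\
&=hQ_{\pi(y)}g(y)-hg(y).
\end{align*}
Insert this into $G(y+h\omega,v-h\omega)\ge0=G(y,v)$ and expand $L$. We get
\[
g(y)\le Q_{\pi(y)}g(y)+\omega\cdot\big(L_x-L^{P_j}_v\big)(y,\pi(y))+Ch .
\]

Let $X$ be the chain on $h\zd$ with feedback $\pi$ that starts at $x_j$, and let $Y_t\triangleq x_j+\int_0^t\pi(X_{t'})\,dt'$. The curves $Y$ are $R$-Lipschitz with $R$ independent of $j$. The martingale $X-Y$ satisfies $\mathbb E|X_t-Y_t|^2\le Cht$. For fixed $T$, Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
g(x_j)\le\mathbb E\,I_T(Y)+Ce^{-T}+o(1),\qquad
I_T(y)\triangleq\int_0^Te^{-t}\,\omega\cdot\big(L_x-L^{P_0}_v\big)(y,\dot y)\,dt,
\end{equation}
with $C$ independent of $T$. Also $G(y,\pi(y))\le Ch$. So Dynkin's formula for $\varphi_j$ gives $\mathbb E J_T(Y)\to0$. Since $J_T\ge0$, we have $J_T(Y)\to0$ in probability.

Now let $y_n$ be any $R$-Lipschitz curves with $y_n(0)\to x$ and $J_T(y_n)\to0$. Along a subsequence, $y_n\to\gamma$ uniformly and $\dot y_n\to\dot\gamma$ weakly in $L^2$. Integrating
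\[
L(y_n,\dot y_n)\ge L(y_n,\dot\gamma)+L_v(y_n,\dot\gamma)\cdot(\dot y_n-\dot\gamma)+c|\dot y_n-\dot\gamma|^2
\]
yields $0\ge J_T(\gamma)+c\limsup\|\dot y_n-\dot\gamma\|_{L^2}^2$. Thus $J_T(\gamma)=0$ and $I_T(y_n)\to I_T(\gamma)$. By~\ref{A:u},
\[
I_T(\gamma)=\Big[e^{-t}\,\omega\cdot L^{P_0}_v(\gamma,\dot\gamma)\Big]_0^T\le M+Ce^{-T}.
\]
As $I_T$ is bounded on $R$-Lipschitz curves, it follows that $\limsup\mathbb E I_T(Y)\le M+Ce^{-T}$. Let $j\to\infty$ and then $T\to\infty$ in~\eqref{eq:dynkin}.
\end{proof}

Let $\mathcal V\subset\td\times\rd$ be the compact set of all accumulation points of sequences of optimal pairs $(x_j,v_j)$. By Lemma~\ref{lm:gradient}, if $(x,v)\in\mathcal V$, then $v$ minimizes a function
\begin{equation}\label{eq:limitmin}
v'\mapsto L^{P_0}(x,v')+\sum_\omega(\omega\cdot v')^+a_\omega,\qquad\text{where }a_\omega\in\omega\cdot D^+u(x).
\end{equation}
Define the open sets
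\[
U_\omega\triangleq\{x:\ \omega\cdot v>0\text{ whenever }(x,v)\in\mathcal V\}.
\]
By compactness, for each compact $S\subset U_\omega$ there is $\beta>0$ such that, for large $j$,
\begin{equation}\label{eq:forced}
\omega\cdot v\ge\beta\quad\text{for all optimal pairs }(x,v)\text{ with }x\in S.
\end{equation}

\begin{lemma}\label{lm:cone}
There is $\kappa>0$ such that $\kappa|v-b(z)|\le|x-z|$ for all $(x,v)\in\mathcal V$ and $z\in\A$. In particular, $\omega\cdot b(z)\ge\varepsilon>0$ implies $\mathbb B_{\kappa\varepsilon}(z)\subset U_\omega$.
\end{lemma}
\begin{proof}
Let $q\in D^+u(x)$ and $|y-x|=|x-z|$. Semiconcavity and the quadratic estimate in~\ref{A:u} give
\[
q\cdot(y-x)\ge u(y)-u(x)-C|x-z|^2\ge q_z\cdot(y-x)-C|x-z|^2 .
\]
Hence $|q-q_z|\le C|x-z|$. This also holds for $x=z$, where $u$ is differentiable. So the function~\eqref{eq:limitmin} differs from $f(v')\triangleq L(z,v')-L_v(z,b(z))\cdot v'$ by a function that is $C|x-z|$-Lipschitz on a fixed ball containing $v$ and $b(z)$. Therefore
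\[
c|v-b(z)|^2\le f(v)-f(b(z))\le C|x-z|\,|v-b(z)|.\qedhere
\]
\end{proof}

\section{Strict convexity on the lattice}\label{sec:convex}
Put
\[
\mathcal S_N(P,\eta)\triangleq\HN(P+\eta)+\HN(P-\eta)-2\HN(P).
\]
We call an Aubry set \emph{oblique} if none of its orbits has a constant coordinate.

\begin{theorem}\label{th:convex}
Let $\bar H(P_0)>\min\bar H$. There are $r,C,N_0>0$ such that the following holds for all $N\ge N_0$ and $P\in\mathbb B_r(P_0)$.
\begin{enumerate}[label=(\alph*)]
\item There is $k\in\zd$ with $0<|k|\le C$ such that
\[
\mathcal S_N(P,\eta)\ge e^{-CN}(k\cdot\eta)^2\quad\text{for all }|\eta|\le1 .
\]
\item If $d=2$ and $\A(P_0)$ contains an orbit parallel to $e_i$, one can take $k=e_i$ in (a).
\item Suppose that $\A(P_0)$ is oblique, and that $d=2$ or $\A(P_0)$ is connected. Then
\[
\mathcal S_N(P,\eta)\ge e^{-CN}\operatorname{dist}\big(\eta,\E(P_0)\big)^2\quad\text{for all }|\eta|\le1 .
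\]
\end{enumerate}
\end{theorem}
If the Mather measure is unique, every orbit closure in $\A(P_0)$ contains its projected support, so $\A(P_0)$ is connected.

Fix an approximating sequence. The proof uses paths that every optimal chain can follow.

\begin{definition}
A \emph{staircase} is a polygonal line in $\rd$ with vertices $y_0,\dots,y_n$ such that $y_{l+1}=y_l+t_l\omega_l$, $t_l>0$, and $[y_l,y_{l+1}]\subset U_{\omega_l}$. Its \emph{type} is the set of indices $i$ for which some $\omega_l$ equals $\pm e_i$.
\end{definition}
Staircases are stable in the following sense. Suppose one of type $I$ joins $x$ to $y$. Then one of type $I$ joins $x+\zeta$ to $y+\zeta'$ for all small $\zeta,\zeta'\in\operatorname{span}\{e_i:i\in I\}$. To see this, translate the staircase by $\zeta$ and adjust one length $t_l$ for each $i\in I$.

\begin{lemma}\label{lm:stair}
Let $\gamma:[0,T]\to\rd$ be a lifted arc of an orbit in $\A$, and suppose that the set $I$ of its nonconstant coordinates is nonempty. Then a staircase of type $I$ joins $\gamma(0)$ to $\gamma(T)$.
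\end{lemma}
\begin{proof}
For $\varepsilon>0$, put $f_i\triangleq\dot\gamma_i\mathbf 1_{\{|\dot\gamma_i|\ge\varepsilon\}}$. The discarded motion is small even compared with $\varepsilon$:
\[
\delta\triangleq\sum_i\int_0^T|\dot\gamma_i-f_i|\,dt\le\varepsilon\sum_i\operatorname{Leb}\{t:0<|\dot\gamma_i(t)|<\varepsilon\}=o(\varepsilon).
\]
For $i\in I$, let $\lambda_i\triangleq\int_0^T(\dot\gamma_i-f_i)\,dt\big/\int_0^T|f_i|\,dt$. For other $i$, let $\lambda_i\triangleq0$. Fix $\varepsilon$ so small that the denominators are positive, $|\lambda_i|<1$ and $2\delta<\kappa\varepsilon$. Define $y$ by $y(0)=\gamma(0)$ and $\dot y_i=f_i+\lambda_i|f_i|$. Then $y(T)=\gamma(T)$ and $|y-\gamma|\le2\delta$. The set of nonconstant coordinates of $y$ is $I$.

Take a fine partition of $[0,T]$. On each of its intervals, replace $y$ by the path with the same endpoints that changes the coordinates one at a time. If this path has a segment of direction $\omega$, then $\omega\cdot\dot y(t)>0$ at some time $t$ of the interval, and so $\omega\cdot\dot\gamma(t)\ge\varepsilon$. If the partition is fine enough, the segment lies in $\mathbb B_{\kappa\varepsilon}(\gamma(t))$ and every index in $I$ occurs. By Lemma~\ref{lm:cone}, this ball lies in $U_\omega$.
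\end{proof}

Let $\mathcal M\subset\A$ be the projection of the support of the limit measure $\mu$.

\begin{lemma}\label{lm:cycle}
Suppose that a staircase joins a point $z\in\mathcal M$ to $z+k$, where $k\in\zd$. Then there is $C$ such that, for large $j$,
\[
\mathcal S_{N_j}(P_j,\eta)\ge e^{-CN_j}(k\cdot\eta)^2\quad\text{for all }|\eta|\le1.
\]
\end{lemma}
\begin{proof}
Choose $\delta>0$ such that the closed $2\delta$-neighborhood of each segment $[y_l,y_{l+1}]$ lies in $U_{\omega_l}$. Let $\beta$ satisfy~\eqref{eq:forced} for all these neighborhoods. Write $m(x)\triangleq\mu_j(\{x\}\times\rd)$. Since $z\in\mathcal M$, for large $j$ there is a site $x_j\in\mathbb B_\delta(z)$ with $m(x_j)\ge cN^{-d}$.

Replace each vertex $y_l$ by $x_j+h\lfloor N(y_l-z)\rfloor$, with the integer part taken in each coordinate. This gives a lattice path from $x_j$ to $x_j+k$ with at most $CN$ steps. At each step $x\to x+h\omega$, all optimal pairs $(x,v)$ satisfy $\omega\cdot v\ge\beta$. Holonomy, tested on the indicator of the site $x+h\omega$, equates the fluxes into and out of that site. Hence $\beta m(x)\le Cm(x+h\omega)$. Consequently
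\begin{equation}\label{eq:mass}
m(x)\ge e^{-CN}\quad\text{at all sites of the path.}
\end{equation}

Let $\varphi'$ be a solution for $P_j+\eta$, with attached function $G'$. Put $\theta(x)\triangleq\varphi'(x)-\varphi_j(x)-\eta\cdot x$. Then $G'-G$ equals $Q_v\theta$ plus a constant. The increment of $\theta$ along the path is $-k\cdot\eta$. So at some step $x\to x+h\omega$ the number $D\triangleq\Delta_\omega\theta(x)$ satisfies $|D|\ge c|k\cdot\eta|$.

Let $(x,v)$ be optimal. For $|t|\le\beta$, we have $Q_{v+t\omega}=Q_v+t\Delta_\omega$. Thus $t\mapsto G(x,v+t\omega)$ is a nonnegative $C^2$ function on $[-\beta,\beta]$ that vanishes at $0$. It is therefore at most $Bt^2$, with $B$ independent of $j$. It follows that
\[
0\le G'(x,v+t\omega)\le G'(x,v)+Bt^2+tD .
\]
Since $D$ is bounded uniformly in $j$ and $\eta$, we may assume that $|D|\le2B\beta$. The choice $t=-D/(2B)$ gives $G'(x,v)\ge D^2/(4B)$. Adding~\eqref{eq:subgrad} for $\eta$ and for $-\eta$, we obtain
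\[
\mathcal S_N(P_j,\eta)\ge\int G'\,d\mu_j\ge m(x)\frac{D^2}{4B}.
\]
Now use~\eqref{eq:mass}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
By Remark~\ref{rem:reduce}, we may work along an approximating sequence. Choose $P_1$ with $\bar H(P_1)<\bar H(P_0)$. Along a lifted orbit $\gamma$ in $\A$, subtract the identity $J_T=0$ for $P_0$ from the inequality $J_T\ge0$ for $P_1$. This gives
\begin{equation}\label{eq:escape}
(P_0-P_1)\cdot(\gamma(T)-\gamma(0))\ge cT-C\qquad(T>0).
\end{equation}

(a) By~\ref{A:mather} and the Poincar\'e recurrence theorem, $\mathcal M$ contains a recurrent orbit. Let $\gamma$ be its lift, and let $I$ be the set of coordinates that are nonconstant on $[0,\infty)$. Choose $T_0$ such that they are all nonconstant on $[0,T_0]$. There are arbitrarily large $T$ for which
\[
\gamma(T)=\gamma(0)+k+\zeta,\qquad k\in\zd,
\]
with $\zeta$ as small as we wish. By~\eqref{eq:escape}, $k\ne0$ for large $T$. For $i\notin I$, we have $k_i+\zeta_i=0$, and hence $k_i=\zeta_i=0$.

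Lemma~\ref{lm:stair} gives a staircase from $\gamma(T_0)$ to $\gamma(T)$. The same lemma on $[0,T_0]$, together with stability, gives one from $\gamma(0)+k+\zeta$ to $\gamma(T_0)+k$. Apply Lemma~\ref{lm:cycle} to their concatenation.

(b) Let $i=1$, say. By~\eqref{eq:escape}, the lifts of the given orbit are full horizontal lines, spaced one unit apart. The curve $\gamma$ from (a) is either one of these lines or lies in an open strip between two consecutive ones. In the first case $k_2=0$. In the second case, for small $\zeta$ both $\gamma(0)+\zeta$ and $\gamma(0)+\zeta+k$ lie in the strip, so again $k_2=0$. Hence $(k\cdot\eta)^2\ge\eta_1^2$.

(c) Write $x\prec y$ if a staircase of type $\{1,\dots,d\}$ joins $x$ to $y$. This relation on $\rd$ is open, transitive and invariant under integer translations.

By obliqueness and compactness, there is $T$ such that no orbit arc in $\A$ of duration $T$ has a constant coordinate. By Lemma~\ref{lm:stair}, the lifted flow satisfies $z\prec\Phi_t(z)$ for $z\in\A$ and $t\ge T$. Compactness then gives $\delta>0$ such that $z\prec y$ whenever $|y-\Phi_t(z)|<\delta$ and $t\in[T,2T]$. By transitivity, the same holds for all $t\ge T$. So~\ref{A:chain} shows that every $z\in\A$ satisfies $z\prec z+k$ for some $k\in\zd$.

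For $z\in\A$, consider the periodic set
\[
O(z)\triangleq\{y:\ z+k'\prec y\prec z+k''\text{ for some }k',k''\in\zd\}.
\]
It is open and contains $z$. Any two such sets coincide or are disjoint. Let $O$ be their union, which is a neighborhood of $\A$.

Fix $z\in\mathcal M$, and let $\Gamma$ be the real span of $\{k\in\zd:z\prec z+k\}$. For $y\in O(z)$, every admissible pair $k',k''$ satisfies $k''-k'\in\Gamma$. So the coset $k''+\Gamma$ depends only on $y$. It is locally constant in $y$, and it shifts by $k$ when $y$ does. Hence every loop in $O(z)$ has its winding vector in $\Gamma$.

We claim that this holds for all loops in $O$. If $\A$ is connected, then $O=O(z)$. Suppose instead that $d=2$. The closure of the orbit of $z$ in $\mathbb T^2$ is connected, so it is a compact subset of $O(z)$. Close a long arc of this orbit with nearby endpoints by a short segment. By~\eqref{eq:escape}, this gives a loop in $O(z)$ with winding vector $k\ne0$. A loop in any other set $O(z')$ is disjoint from it. The two loops have zero intersection number, so their winding vectors are collinear. This proves the claim.

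It follows that $\Gamma^\perp\subset\E(P_0)$. Choose a basis $k^1,\dots,k^n$ of $\Gamma$ with $z\prec z+k^l$. Then
\[
\max_l|k^l\cdot\eta|\ge c\operatorname{dist}(\eta,\Gamma^\perp)\ge c\operatorname{dist}(\eta,\E(P_0)),
\]
and Lemma~\ref{lm:cycle} completes the proof.
\end{proof}

\section{Exponential locking of rotation vectors}\label{sec:lock}
We now turn to the directions in $\E(P_0)$.

\begin{theorem}\label{th:lock}
Let $\bar H(P_0)>\min\bar H$. Suppose that $d=2$, or that $L^{P_0}$ has finitely many ergodic Mather measures. Then there are $r,c,N_0>0$ such that, for $N\ge N_0$, $P\in\mathbb B_r(P_0)$ and every lattice Mather measure $\mu_N$ for $P$,
\[
|\xi\cdot\rho(\mu_N)|\le e^{-cN}|\xi|\quad\text{for all }\xi\in\E(P_0).
\]
If also $P+\xi\in\mathbb B_r(P_0)$, then $|\HN(P+\xi)-\HN(P)|\le e^{-cN}|\xi|$.
\end{theorem}
\begin{proof}
The last assertion follows from the first by applying~\eqref{eq:subgrad} at $P$ and at $P+\xi$. The space $\E(P_0)$ has an integer basis. By Remark~\ref{rem:reduce}, it therefore suffices to fix $\xi\in\E(P_0)\cap\zd$ and an approximating sequence, and to prove that $\xi\cdot\rho(\mu_j)\le e^{-cN_j}$ for large $j$.

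Take $\Psi$ from~\eqref{eq:Psi} and $w$ from~\ref{A:w}. The support of $\nabla\Psi$ is disjoint from $\A$. So we can fix $s>0$ such that
\begin{equation}\label{eq:strict}
H(x,P_0-\nabla w+s\nabla\Psi)<\bar H(P_0)\quad\text{outside }\A .
\end{equation}
Put $F\triangleq u-w+s\Psi$ and $F_j\triangleq\varphi_j-w+s\Psi$. The function $F$ induces a continuous map $\td\to\mathbb R/s\mathbb Z$. It is differentiable with zero gradient at every point of $\A$, so it is constant along orbits in $\A$.

We claim that $F(\A)$ is not the whole circle $\mathbb R/s\mathbb Z$. Every orbit closure carries an ergodic Mather measure. So $F(\A)$ is finite if there are finitely many such measures. If $d=2$, then by~\eqref{eq:escape} every lifted orbit meets one of the lines $x_i=n$, $n\in\mathbb Z$. A Lipschitz function of one variable maps the set where its derivative vanishes to a null set. Hence $F(\A)$ is null in this case. The claim follows.

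Since $F(\A)$ is compact, there are $t_0<t_1<t_0+s$ such that the arc $[t_0,t_1]$ misses it. Uniformly over optimal pairs $(x,v)$,
\begin{align*}
Q_vF_j(x)&=(P_0-\nabla w+s\nabla\Psi)\cdot v-L(x,v)-\bar H(P_0)+o(1)\\
&\le H(x,P_0-\nabla w+s\nabla\Psi)-\bar H(P_0)+o(1).
\end{align*}
By~\eqref{eq:strict} and the uniform convergence $F_j\to F$, there is $\vartheta>0$ such that, for large $j$,
\begin{equation}\label{eq:drift}
Q_vF_j(x)\le-\vartheta\quad\text{if $(x,v)$ is optimal and }F_j(x)\in[t_0,t_1]+s\mathbb Z .
\end{equation}

Let $M$ bound all $|\Delta_\omega F_j|$. Let $\lambda\in(0,1)$ be a small constant, and put $\varepsilon_N\triangleq e^{-\lambda N(t_1-t_0)}$. Define a continuous nondecreasing function $g:\mathbb R\to\mathbb R$ by
\[
g(t)\triangleq\min\{e^{\lambda N(t-t_1)},1\}\ \text{ on }[t_0,t_0+s],\qquad g(t+s)=g(t)+1-\varepsilon_N .
\]
By~\eqref{eq:flux},
\begin{equation}\label{eq:test}
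(1-\varepsilon_N)\,\xi\cdot\rho(\mu_j)=\int Q_v(g\circ F_j)(x)\,d\mu_j .
\end{equation}
We estimate the integrand at an optimal pair. One jump changes $F_j$ by at most $Mh$. Reduce $t\triangleq F_j(x)$ modulo $s$ to the interval $[t_0-Mh,t_0+s-Mh)$. For large $j$ there are three cases.
\begin{itemize}
\item If $t_0+Mh\le t\le t_1$, then $g(t')\le e^{\lambda N(t'-t_1)}$ for $|t'-t|\le Mh$, with equality at $t'=t$. By~\eqref{eq:drift},
\[
Q_v(g\circ F_j)\le Ng(t)\sum_\omega(\omega\cdot v)^+\big(e^{\lambda\Delta_\omega F_j}-1\big)\le Ng(t)(-\lambda\vartheta+C\lambda^2).
\]
We fix $\lambda$, independently of $j$, so that this is nonpositive.
\item If $t_1<t<t_0+s-Mh$, then no jump increases $g\circ F_j$. The integrand is again nonpositive.
\item If $|t-t_0|\le Mh$, then all the values of $g$ involved lie in $[\varepsilon_N,e^{2\lambda M}\varepsilon_N]$. The integrand is at most $CN\varepsilon_N$.
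\end{itemize}
So~\eqref{eq:test} gives $\xi\cdot\rho(\mu_j)\le CN\varepsilon_N$, as required.
\end{proof}

\section{Level curves in dimension two}\label{sec:plane}
Let $d=2$ and $E>\min\bar H$. Put $\Sigma\triangleq\{\bar H=E\}$ and $\Sigma_N\triangleq\{\HN=E\}$. For large $N$, the sets $\Sigma_N$ are closed convex curves, and they converge to $\Sigma$ in the Hausdorff metric. An \emph{edge} of a curve is a maximal nondegenerate segment in it. A \emph{normal} is always a nonzero vector.

\begin{theorem}\label{th:plane}
There are $K$ and $N_0$, depending only on $L$ and $E$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For $N\ge N_0$, every edge of $\Sigma_N$ has an integer normal of length at most $K$. In particular, $\Sigma_N$ has at most $(2K+1)^2$ edges.
\item Let $\xi$ be a direction that is not parallel to a coordinate axis. Suppose that $N_j\to\infty$, that $P_j$ lies on an edge of $\Sigma_{N_j}$ parallel to $\xi$, and that $P_j\to P_0$. Then $P_0$ lies in the relative interior of an edge of $\Sigma$ parallel to $\xi$.
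\item Let $S$ be a nondegenerate closed segment in the relative interior of an edge of $\Sigma$. Then, for some $c>0$ and all large $N$,
\[
\max_S\HN-\min_S\HN\le e^{-cN}.
\]
If the edge has no integer normal of length at most $K$, then, for some $C$ and all large $N$,
\[
\max_S\HN-\min_S\HN\ge e^{-CN}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Cover $\Sigma$ by finitely many balls from Theorem~\ref{th:convex}, and let $K$ be the largest of their constants $C$. For large $N$ the balls also cover $\Sigma_N$.

(a) If $P$ is interior to an edge of $\Sigma_N$ and $\eta\ne0$ is a short vector along it, then $\mathcal S_N(P,\eta)=0$. So $k\cdot\eta=0$ for the vector $k$ of Theorem~\ref{th:convex}(a). The count follows because an edge is determined by its outer normal.

(b) Moving $P_j$ slightly, we may assume that it is interior to its edge. If $\A(P_0)$ were not oblique, Theorem~\ref{th:convex}(b) would give $\xi\cdot e_i=0$ for some $i$, which is excluded. Hence Theorem~\ref{th:convex}(c) applies and gives $\xi\in\E(P_0)$. Now use~\ref{A:massart}.

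(c) By~\ref{A:massart}, the direction of $S$ belongs to $\E(P_0)$ for each $P_0\in S$. Covering $S$ by finitely many balls from Theorem~\ref{th:lock} gives the upper bound. For the lower bound, fix $P$ and $0<|\eta|\le1$ with $P\pm\eta\in S$. Then $|k\cdot\eta|\ge c$ for all integer $k$ with $0<|k|\le K$. By Theorem~\ref{th:convex}(a),
\[
2\big(\max_S\HN-\min_S\HN\big)\ge\mathcal S_N(P,\eta)\ge c^2e^{-KN}.\qedhere
\]
\end{proof}

\begin{remark}
The coordinate directions must be excluded in (b). Take $L=\frac12|v|^2+\frac12\sin^2\pi x_2$ and $p_N\triangleq h\sum_{i=0}^{N-1}\sin\pi ih$. For $P_2=p_N$, a function $\varphi(x_2)$ with $\Delta_{e_2}\varphi=p_N-|\sin\pi x_2|$ solves~\eqref{eq:lattice} with the constant $P_1^2/2$. Uniform motion along the row $x_2=0$ shows that $\HN(P)\ge P_1^2/2$ for all $P$. By symmetry and convexity, $\HN(P)=P_1^2/2$ for $|P_2|\le p_N$. These segments converge to the whole true edge $|P_2|\le2/\pi$.
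\end{remark}

\section{A sharp threshold for exact survival}\label{sec:example}
Let $\ell=(\ell_1,\ell_2)$ be a pair of coprime positive integers, and let
\[
L(x,v)\triangleq\tfrac12|v|^2+\tfrac12\sin^2(\pi\,\ell\cdot x).
\]
Put $\nu\triangleq\ell/|\ell|$ and $\tau\triangleq(\ell_2,-\ell_1)/|\ell|$. We consider the points
\[
P_0=a\tau+\tfrac2\pi\cos(\pi\sigma)\,\nu,\qquad a>0,\quad0<\sigma<1 .
\]
As shown below, $\bar H=a^2/2$ on this half-strip, so $\bar H$ is constant there in the direction $\nu$. Define
\[
a_*(\sigma)\triangleq\min\Big\{\frac{\ell_1}{\ell_2}\max_{0\le s\le\sigma}\sin\pi s,\ \ \frac{\ell_2}{\ell_1}\max_{\sigma\le s\le1}\sin\pi s\Big\}.
\]

\begin{theorem}\label{th:example}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $a<a_*(\sigma)$, there is a ball around $P_0$ in which, for all large $N$, the function $\HN$ is constant in the direction $\nu$.
\item If $a>a_*(\sigma)$, there are a ball around $P_0$ and a constant $C$ such that $\mathcal S_N(P,t\nu)\ge e^{-CN}t^2$ for all large $N$, all $P$ in the ball and all $|t|\le1$.
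\item Let $\ell=(1,1)$, $\sigma<1/2$ and $a>a_*(\sigma)=\sin\pi\sigma$. Then any lattice Mather measures $\mu_N$ for $P_0$ satisfy $\ell\cdot\rho(\mu_N)>0$ for large $N$, and
\[
\lim_{N\to\infty}\frac1N\log\big(\ell\cdot\rho(\mu_N)\big)=-\int_0^\sigma\log\frac{a+\sin\pi s}{a-\sin\pi s}\,ds .
\]
\end{enumerate}
\end{theorem}
The integral in (c) stays finite as $a\downarrow\sin\pi\sigma$. So the decay exponent jumps from a finite value to infinity at the threshold.

\begin{proof}
Let $f$ be the $1$-periodic function equal to $-\sin\pi s$ on $[0,\sigma)$ and to $\sin\pi s$ on $(\sigma,1]$. Its mean is $\frac2\pi\cos\pi\sigma$. So there is a periodic function $u$ of $\ell\cdot x$ with
\begin{equation}\label{eq:velocity}
P_0-\nabla u(x)=a\tau+f\nu=\frac1{|\ell|}\big(a\ell_2+f\ell_1,\ f\ell_2-a\ell_1\big),\qquad f=f(\ell\cdot x).
\end{equation}
Since $f$ jumps upward, $u$ is semiconcave. It satisfies $H(x,P_0-\nabla u)=a^2/2$ almost everywhere. Hence it is a viscosity solution, and $\bar H(P_0)=a^2/2$. Replacing $f$ by $\cos(\pi\sigma)|\sin\pi s|$ gives a $C^1$ subsolution that is strict off the circle $\{\ell\cdot x\in\mathbb Z\}$. So $\A(P_0)$ is this single closed orbit, and $u$ is the only solution up to a constant.

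Fix an approximating sequence at $P_0$. For this $L$, the function~\eqref{eq:limitmin} splits over the coordinates. Its part depending on $t=\omega\cdot v'$ is
\[
\tfrac12t^2-(\omega\cdot P_0-a_\omega)t\ \text{ for }t\ge0,\qquad
\tfrac12t^2-(\omega\cdot P_0+a_{-\omega})t\ \text{ for }t\le0 .
\]
Both $a_\omega$ and $-a_{-\omega}$ lie in $\omega\cdot D^+u(x)$. Therefore
\begin{equation}\label{eq:sign}
x\in U_\omega\quad\text{if }\ \omega\cdot(P_0-q)>0\text{ for all }q\in D^+u(x).
\end{equation}
Moreover, off the circle $\{\ell\cdot x\in\sigma+\mathbb Z\}$, the set $\mathcal V$ is the graph of~\eqref{eq:velocity}.

(a) Since $a<a_*$, there is $s_1\in(0,\sigma)$ at which both components of~\eqref{eq:velocity} are negative. By~\eqref{eq:sign} and~\eqref{eq:forced}, for large $j$ all optimal pairs in a fixed neighborhood of $\{\ell\cdot x\in s_1+\mathbb Z\}$ have $v_1,v_2<0$. The function $\phi(x)\triangleq\lfloor\ell\cdot x-s_1\rfloor$ can increase only under a jump by $he_1$ or $he_2$ from this neighborhood. So $Q_v\phi(x)\le0$ at all optimal pairs, and~\eqref{eq:flux} gives $\ell\cdot\rho(\mu_j)\le0$.

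There is also $s_2\in(\sigma,1)$ at which both components are positive, and this gives the opposite inequality. By Remark~\ref{rem:reduce}, $\ell\cdot\rho=0$ for all lattice Mather measures with $P$ near $P_0$ and $N$ large. Now apply~\eqref{eq:subgrad} at both ends of a segment parallel to $\nu$.

(b) Since $a>a_*$, either the first component of~\eqref{eq:velocity} has a positive lower bound, or the second has a negative upper bound. At the jump of $f$, the set $D^+u$ is the segment between the one-sided gradients. So~\eqref{eq:sign} gives $U_{e_1}=\mathbb T^2$ or $U_{-e_2}=\mathbb T^2$. Apply Lemma~\ref{lm:cycle} with $k=e_1$ or $k=-e_2$. Neither vector is orthogonal to $\nu$.

(c) It suffices to prove the limit along an approximating sequence with $P_j=P_0$. Here $U_{e_1}=\mathbb T^2$. For $i\in\mathbb Z/N\mathbb Z$, let $m_i$ be the $\mu_j$-mass of $\{x_1+x_2\in ih+\mathbb Z\}$. For large $j$, every optimal pair has $v_1\ge\beta$, so all $m_i$ are positive by holonomy. Let $\alpha_i^\pm$ be the conditional mean of $(\pm v_1)^++(\pm v_2)^+$ on this set. The numbers $\alpha_i^\pm$ are bounded, and $\alpha_i^+\ge\beta$.

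Put $J\triangleq h\,\ell\cdot\rho(\mu_j)$ and $R_i\triangleq\alpha^-_{i+1}/\alpha_i^+$. Formula~\eqref{eq:flux} with $\phi=\lfloor x_1+x_2-(i+\frac12)h\rfloor$ gives
\[
J=m_i\alpha_i^+-m_{i+1}\alpha^-_{i+1},\qquad\text{that is,}\qquad m_i=J/\alpha_i^++R_im_{i+1}.
\]
Iterate this $N$ times and sum over $i$:
\begin{equation}\label{eq:products}
1-\prod_{i=0}^{N-1}R_i=J\sum_{i=0}^{N-1}\sum_{l=0}^{N-1}\frac{R_iR_{i+1}\cdots R_{i+l-1}}{\alpha^+_{i+l}} .
\end{equation}
The $R_i$ are bounded. By the description of $\mathcal V$, we have $R_i-R(ih)\to0$ uniformly for $ih$ outside any neighborhood of $\sigma$, where
\[
R(s)\triangleq\frac{(a-f(s))^+}{a+f(s)} .
\]
This function exceeds $1$ on $(0,\sigma)$ and is less than $1$ on $(\sigma,1)$. Also $R(1-s)=1/R(s)$ for $0<s<\sigma$. Thus
\[
\limsup_{j\to\infty}\frac1N\log\prod_iR_i\le\int_\sigma^{1-\sigma}\log R\,ds\in[-\infty,0),
\]
so the left-hand side of~\eqref{eq:products} tends to $1$. The largest of the $N^2$ terms of the double sum is $\exp\big(N\int_0^\sigma\log R\,ds+o(N)\big)$. This proves (c).
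\end{proof}

\end{document}
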